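\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\R}{{\cal E}}
\newcommand{\Lop}{{\cal L}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}:}

\title{Entropy Estimation from a Fraction of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} An arbitrary text of known length $D$ over an unrestricted alphabet is read at $N$ random positions, and the entropy of its letter frequencies is to be estimated. We determine the least worst-case root mean square error, up to universal constant factors, for all $2\le N<D$. The starting point is that the parameter $\xi$ of Sch\"urmann's entropy estimators can be read as the sampling fraction $N/D$. The value $\xi=1/2$, below which these estimators become unstable, turns out to be a threshold for all estimators. For $\xi\ge1/2$ and $N\to\infty$ the least error is asymptotic to $\frac12\sqrt{(1-\xi)/N}\ln N$. For fixed $\xi<1/2$ its exact order is $N^{-\omega/2}(\ln N)^{(\omega-3)/2}/\ln\ln N$, where $\omega=\xi/(1-\xi)$, and an explicit estimator attains it. We obtain the leading constant of the sample size needed for an error $\epsilon$, as $\epsilon\to0$ and $D\to\infty$. The proof also gives the exact order of the error for the number of distinct letters, which was known up to logarithmic factors.
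\bigskip

Let a text consist of $D$ letters, $M$ of them distinct, and let letter $i$ occur $m_i$ times. The letters may stand for words, database entries or the species in a population. The entropy of the text is
\be
H=-\sum_{i=1}^M\frac{m_i}{D}\ln\frac{m_i}{D}.
\ee
Suppose that only $N$ random positions are read, and that letter $i$ is found $n_i$ times. The naive estimate
\be
\hat H_0=-\sum_i\frac{n_i}{N}\ln\frac{n_i}{N}
\ee
is too small on average. For a text without repeated letters it is off by $\ln(D/N)$, so even reading half of the text does not make its error small.

Corrections of this bias have mostly been designed for independent draws from a distribution \cite{miller,paninski,grass03}. Sch\"urmann \cite{sch} embedded several of them in the family
\be
\hat H_S(\xi)=\psi(N)-\frac1N\sum_i n_iS_{n_i}(\xi),\qquad
S_n(\xi)=\psi(n)+(-1)^n\int_0^{1/\xi-1}\frac{t^{n-1}}{1+t}\,dt,
\ee
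where $\psi$ is the digamma function and $\xi$ is the centre of a Taylor expansion. Lowering $\xi$ reduces the bias due to rare letters. The value $\xi=1/2$ gives Grassberger's estimator \cite{grass03}. Below it $S_n(\xi)$ grows exponentially in $n$, and the statistical error explodes. Sch\"urmann asked how far the bias can be reduced and at what price, and he left the choice of $\xi$ to the user. Later Grassberger \cite{grass21} let $\xi$ depend on the letter, and met the same instability.

For independent draws from $M$ letters the minimax problem has since been solved up to constants. A small error $\epsilon$ requires of the order of $M/(\epsilon\ln M)+\ln^2M/\epsilon^2$ observations \cite{vv,wy16,jvhw}. Hao and Orlitsky \cite{ho} showed that $N$ observations can replace $\epsilon N\ln N$ observations of the naive estimator, with an additional error of order $\epsilon$ for every distribution.

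For a fixed finite text, the naive estimate on subsamples was analyzed in \cite{wd}. Most of the theory, however, concerns the number $M$ of distinct letters and the related problem of unseen species \cite{goodman,gt,osw,wy18}. The closest work is that of Polyanskiy and Wu \cite{pw}, which builds on the complex-analytic method of \cite{psw}. If each position is read independently with a fixed probability $\xi$, they show that the least error for $M/D$ is $D^{-\frac12\min\{1,\,\xi/(1-\xi)\}}$, up to logarithmic factors. Their estimator is the solution of a linear program. Laguerre polynomials were brought to this sampling model in \cite{jpw}. We know of no corresponding result for the entropy.

The two lines of work are linked by an identity. If $n$ is binomial with parameters $m$ and $\xi$, then
\be
\E[\,nS_n(\xi)\,]=\xi m\,\bigl(\psi(m)+\ln\xi\bigr). \label{thin}
\ee
Thus, up to normalization, $\hat H_S(\xi)$ applied to a fraction $\xi$ of any text is an unbiased estimate of $\hat H_S(1)$ applied to the whole text. The question about $\xi$ then takes a form which involves no model of the source and no preference between bias and variance: how well can a fraction $\xi$ of the data reproduce the entropy of all of them?

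To state the answer, let the alphabet have at least $D$ letters, let $D$ be known, and let the $N$ positions be chosen uniformly without replacement. Define
\be
\R=\R(N,D)=\inf_{\hat H}\ \sup_{\rm texts}\ \bigl(\E[(\hat H-H)^2]\bigr)^{1/2},
\ee
where the infimum runs over all estimators. We put
\be
\xi=\frac ND,\qquad \omega=\frac{\xi}{1-\xi},\qquad \delta=\max\{1-2\xi,0\},\qquad \tau=\omega\ln\frac{N}{\ln N},
\ee
and, with $G(d,x)=1+d\sqrt x+d^3x$,
\be
\Pi=\frac12\sqrt{\frac{1-\xi}{N}}\,\ln N,\qquad
\Lambda=\frac{e^{-\tau/2}}{\sqrt{G(\delta,\tau)}}\;\frac{\ln(1+1/\tau)}{\ln(e+\tau)}.
\ee

\noindent{\bf Theorem:} There are universal constants $c,C>0$ with the following properties.

(i) For all integers $2\le N<D$,
\be
c\,(\Pi+\Lambda)\le\R\le C\,(\Pi+\Lambda).
\ee

(ii) For $N\to\infty$, uniformly in $D>N$,
\be
(1-o(1))\,\Pi\le\R\le(1+o(1))\,\Pi+C\Lambda .
\ee
In particular, $\R\sim\Pi$ uniformly for $\xi\ge1/2$.

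(iii) If $M/D$ is estimated instead of $H$, then (i) holds with $\Pi$ and $\Lambda$ replaced by
\be
\Pi'=\sqrt{\frac{1-\xi}{N}},\qquad \Lambda'=\frac{e^{-\tau/2}}{(1+\tau)\sqrt{G(\delta,\tau)}}.
\ee
All lower bounds remain valid if the $N$ positions are chosen adaptively.
\medskip

For fixed $\xi$, the power of $N$ and its change at $\xi=1/2$ agree with those found for $M/D$ in \cite{pw}. The theorem leaves no logarithmic gap, and it holds uniformly as $\xi$ tends to $0$, $1/2$ or $1$. It also fixes the necessary sample size.
\medskip

\noindent{\bf Corollary:} Let $N^*$ be the least $N\le D$ with $\R(N,D)\le\epsilon$, and let $\epsilon_D=\ln D/(2\sqrt D)$. If $D\to\infty$ and $\epsilon\to0$, then
\be
N^*\sim\frac{\omega^*}{1+\omega^*}\,D,\qquad
\omega^*=\begin{cases}2\ln(1/\epsilon)/\ln D,&\epsilon\ge\epsilon_D,\\ (\epsilon_D/\epsilon)^2,&\epsilon<\epsilon_D.\end{cases} \label{size}
\ee

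\noindent{\bf Proof of the theorem:} The constants $c,C$ are universal and may change from line to line. We write $\asymp$ for equality up to such constants, and $N_0$ is a sufficiently large universal constant. Steps 2--5 give the upper bounds and Steps 6--9 the lower bounds. Step 10 lists the changes needed for (iii).

\step{1. An integral representation} For a weight $0\le w\le1$ on $(1,\infty)$ let
\begin{gather}
\phi(j)=\int_1^\infty\Bigl(1-\bigl(1-\tfrac1a\bigr)^j\Bigr)w(a)\frac{da}{a},\qquad F=\frac1D\sum_i m_i\,\phi(m_i-1),\label{phi}\\
\Omega(t)=\int_1^\infty e^{-t(a-1)}w(a)\frac{da}{a}.\nonumber
\end{gather}
Unless stated otherwise, we take $w(a)=1/\bigl(a\ln\frac{a}{a-1}\bigr)$. Then $\phi(j)=\int_0^1\frac{x^j-1}{\ln x}\,dx=\ln(j+1)$, so that $H=\ln D-F$. Since $w(1+x)\asymp1/\ln(e+1/x)$, we have $\Omega(t)\asymp\ln(1+1/t)/\ln(e+t)$. Hence
\be
\Omega(2t)\asymp\Omega(t),\qquad \Lambda\asymp e^{-\tau/2}\,\Omega(\tau)/\sqrt{G(\delta,\tau)}. \label{Om}
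\ee

Let $P_j(k)=\binom jk\xi^k(1-\xi)^{j-k}$, and let $\E_j$ denote the expectation over $k$ with this law. For complex $\zeta\ne0$,
\be
\E_j\Bigl[\Bigl(1-\frac1{\xi\zeta}\Bigr)^k\Bigr]=\Bigl(1-\frac1\zeta\Bigr)^j,\qquad nP_m(n)=\xi m\,P_{m-1}(n-1). \label{bin}
\ee
This already proves (\ref{thin}). Indeed, for $w=1$ we have $\phi(m-1)=\psi(m)+\gamma$, with Euler's constant $\gamma$, while
\[
\int_1^\infty\Bigl(1-\bigl(1-\tfrac1{\xi a}\bigr)^{n-1}\Bigr)\frac{da}a=\int_0^{1/\xi}\frac{1-(1-x)^{n-1}}{x}\,dx=S_n(\xi)+\gamma-\ln\xi .
\]

For $N\ge3$ we have $\frac12\omega\ln N\le\tau\le\omega\ln N$. Moreover $\ln(N/\ln N)-\tau\le\delta\tau/\xi$ and $\Lambda,\Lambda'\le e^{-\tau/2}/\tau$. Therefore
\be
\Lambda,\Lambda'\le C\,\frac{1-\xi}{\sqrt{N\ln N}}\qquad\text{if }\xi\ge\tfrac14\text{ and }\delta\tau<6. \label{easy}
\ee
In particular, $\Lambda=o(\Pi)$ for $\xi\ge1/2$.

\step{2. The estimator} In Steps 2--4 each position is read independently with probability $\xi$ (Bernoulli sampling), and $N=\xi D\ge N_0/2$ need not be an integer. The $n_i$ are then independent and binomial.

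We split the integral (\ref{phi}) at $Z=\max\{1,1/(2\xi)\}$. For $a\ge Z$ the unbiased estimator supplied by (\ref{bin}) is bounded, and we set
\be
f_0(k)=\int_Z^\infty\Bigl(1-\bigl(1-\tfrac1{\xi a}\bigr)^k\Bigr)w(a)\frac{da}a .
\ee
The range $1<a<Z$ is present only for $\xi<1/2$, and it is the origin of the exponential growth of $S_n(\xi)$. There we use a formula of Carleman's type \cite{aiz}, with the kernel
\be
K_a(\zeta)=\frac{e^{\tau(\zeta-a)}}{\zeta-a}\cdot\frac{(2a-1)(2\zeta-1)}{(\zeta+a-1)^2}\cdot\frac{2(Z-\zeta)}{2Z-a-\zeta}. \label{K}
\ee
Its zeros at $1/2$ and $Z$ lie where the phases of the integrals below degenerate. They are needed for the exact logarithmic factors. Integrating upwards along vertical lines, define the real numbers
\begin{align*}
g_a(k)&=\frac1{2\pi i}\int_{{\rm Re}\,\zeta=Z}\Bigl(1-\frac1{\xi\zeta}\Bigr)^kK_a(\zeta)\,d\zeta,\\
\beta_a(j)&=\frac1{2\pi i}\int_{{\rm Re}\,\zeta=1/2}\Bigl(1-\frac1{\zeta}\Bigr)^jK_a(\zeta)\,d\zeta .
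\end{align*}
Between the two lines $K_a$ is $O(|\zeta|^{-2})$ at infinity and has a single pole, at $a$, with residue $1$. By (\ref{bin}) and the residue theorem,
\be
\E_j[g_a(k)]=(1-1/a)^j+\beta_a(j). \label{res}
\ee
Put $f_1(k)=\int_1^Zg_a(k)w(a)\,da/a$ and $\vartheta=\frac12\ln D$. Our estimator is $\hat H=\ln D-\hat F$, where
\be
\hat F=\vartheta+\int_1^Zw(a)\frac{da}a+\frac1N\sum_{i:\,n_i>0}n_i\bigl(f_0(n_i-1)-\vartheta-f_1(n_i-1)\bigr). \label{est}
\ee
By (\ref{bin}) and (\ref{res}), its bias satisfies
\be
|\E\hat F-F|\le\sup_j\int_1^Z|\beta_a(j)|\,w(a)\frac{da}a . \label{bias}
\ee

Consider the part of (\ref{est}) without $f_1$. Substituting $x=1/(\xi a)\le2$, we find for $1\le k\le D$
\begin{gather*}
0\le f_0(k)\le\int_0^2\frac{1-(1-x)^k}{x}\,dx\le\ln D+3,\\
k\,|f_0(k)-f_0(k-1)|\le k\int_0^2|1-x|^{k-1}dx=2 .
\end{gather*}
So the increments of $n\mapsto n(f_0(n-1)-\vartheta)$ are at most $\frac12\ln D+5$ in modulus. By the Efron--Stein inequality, this part has standard deviation at most $\sqrt{(1-\xi)/N}\,(\frac12\ln D+5)$. By independence and (\ref{bin}), the part with $f_1$ has variance at most $\sigma^2/N$, where
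\be
\sigma^2=\sup_j\E_j[(k+1)f_1(k)^2].
\ee
It remains to bound (\ref{bias}) and $\sigma$ for $\xi<1/2$.

\step{3. The systematic error} We use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{stein}. If a real phase $\Phi$ satisfies $|\Phi''|\ge\rho^2$ on an interval, or if $\Phi'$ is monotone and $|\Phi'|\ge\rho$ there, then $|\int e^{i\Phi}A|\le C\rho^{-1}(\sup|A|+\int|A'|)$ on that interval.

Our phases are $\Phi(y)=qy-2k\arctan y$, with $\Phi''=4ky/(1+y^2)^2$. Our amplitudes $A$ are constant multiples of products of six factors $(x+iy)^{\pm1}$ with real $x$. Thus $|A|$ is even and $|yA'|\le6|A|$. It follows that
\be
\Bigl|\int_{\lambda\le|y|\le2\lambda}e^{i\Phi}A\,dy\Bigr|\le C|A(\lambda)|\,\min\Bigl\{\frac{(1+\lambda)^2}{\sqrt{(k+1)\lambda}},\ \frac1{\min_{[\lambda,2\lambda]}|\Phi'|}\Bigr\}. \label{vdc}
\ee
For $k=0$ the first alternative follows from the trivial bound $C\lambda|A(\lambda)|$. Sums over $\lambda$ will run over geometric progressions of ratio $2$.

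On the line $\zeta=(1+iy)/2$ we have $1-1/\zeta=-e^{-2i\arctan y}$. Hence $|\beta_a(j)|=e^{-\tau(a-1/2)}|\int e^{i\Phi}A|$, with $q=\tau/2$, $k=j$ and
\[
|A(y)|\le\frac{Cb|y|}{(b+|y|)^3},\qquad b=2a-1\ge1 .
\]
The integral is always at most $\int|A|\le C$. Now let $\tau\ge1$. If $j\le\tau/8$, then $\Phi'\ge\tau/4$, and (\ref{vdc}) bounds the integral by $C/\tau$. If $j>\tau/8$, then (\ref{vdc}) bounds it by
\[
\frac C{\sqrt\tau}\sum_\lambda\frac{b\sqrt\lambda}{b+\lambda}\le C\sqrt{a/\tau}\le\frac{C}{\sqrt\tau}\,e^{\tau(a-1)/2}.
\]
In all cases $|\beta_a(j)|\le C(1+\tau)^{-1/2}e^{-\tau/2}e^{-\tau(a-1)/2}$. Since $G(\delta,\tau)\le2(1+\tau)$, we get from (\ref{bias}) and (\ref{Om})
\be
|\E\hat F-F|\le C(1+\tau)^{-1/2}e^{-\tau/2}\,\Omega(\tau/2)\le C\Lambda .
\ee

\step{4. The statistical error} Let $Q=\tau Z$ and $d=1-a/Z$. Then $\max\{2,\tau\}\le Q\le\ln N$ and $0<d<\delta$. On the line $\zeta=Z(1+iy)$, the middle factor $B(y)$ of (\ref{K}) satisfies $|B|\le4(1+y^2)^{-1/2}$ and $|B'|\le4|B|$. We obtain $|g_a(k)|=e^{Qd}|I(k)|/\pi$, where
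\[
I(k)=\int_{-\infty}^\infty e^{i(Qy-2k\arctan y)}\,\frac{y\,B(y)}{d^2+y^2}\,dy .
\]
We need four bounds on $I$.

(a) $(k+1)|I(k)|^2\le Cd^{-3}$. This follows from (\ref{vdc}), because
\[
\sum_\lambda\frac{\sqrt\lambda\,(1+\lambda)}{(d+\lambda)^2}\le Cd^{-3/2}.
\]

(b) $|I(k)|\le C$. Let $y_0=(k+1)^{-1/3}$. By (\ref{vdc}), the range $|y|\ge y_0$ contributes at most $C(k+1)^{-1/2}\sum_{\lambda\ge y_0}(1+\lambda)\lambda^{-3/2}\le C$. For $|y|\le y_0$ we have $k|y|^3\le|y|/y_0$, and so
\[
e^{i\Phi(y)}B(y)=B(0)\,e^{i(Q-2k)y}\,(1-|y|/y_0)+O(|y|/y_0).
\]
The remainder contributes $O(1)$. The main term gives $B(0)$ times a Fej\'er mean of the Fourier transform of $y/(d^2+y^2)$. That transform is $i\pi\,{\rm sgn}(x)e^{-d|x|}$, so the mean has modulus at most $\pi$.

(c) $(k+1)|I(k)|^2\le C/d$ for $k\ge2Q$. Here $|\Phi'|\ge k/2$ for $|y|\le1$. We use the second alternative of (\ref{vdc}) on this range and the first one elsewhere. This gives $|I(k)|\le C/(kd)+C/\sqrt k$, which proves the claim for $k\ge1/d$. For $k<1/d$ it follows from (b).

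(d) $\sum_k|I(k)|^2\le C/d$. In the variable $2\arctan y$ the $I(k)$ are Fourier coefficients. Bessel's inequality bounds the sum by $\pi\int(1+y^2)|B|^2y^2(d^2+y^2)^{-2}dy\le C/d$.

We also have $P_j(k)\le C/\sqrt{k+1}$. For $k\le2\xi j$ this follows from the bound $C/\sqrt{1+\xi j}$ on the largest binomial probability, and otherwise from Chernoff's bound. By (a), (b) and (d), respectively, the terms $k<2Q$ contribute at most $C\min\{d^{-3},Q,\sqrt Q/d\}$ to $\E_j[(k+1)|I(k)|^2]$. Together with (c) this gives
\be
\sup_j\E_j[(k+1)g_a(k)^2]\le Ce^{2Qd}\Bigl(\frac{Q}{G(d,Q)}+\frac1d\Bigr). \label{ga}
\ee
We integrate over $a$ with Minkowski's inequality. If $Qd\ge1$, then $G(d,Q)\le3Qd$, and the term $1/d$ can be dropped. The range $Qd<1$ of this term contributes at most $C\int_0^{1/2}x^{-1/2}(1-x)^{-1}dx\le C$ to $\sigma$. For the other term we use
\begin{gather*}
e^{Qd}=\sqrt{N/\ln N}\;e^{-\tau/2}\,e^{-\tau(a-1)},\\
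G(\delta,\tau)\le G(\delta,Q)\le G(d,Q)+4Q(\delta-d)\le4e^{\tau(a-1)}G(d,Q),
\end{gather*}
where the last inequality holds because $Q(\delta-d)=\tau(a-1)$. Hence
\[
\sigma\le C+C\sqrt N\,e^{-\tau/2}\,\Omega(\tau/2)/\sqrt{G(\delta,\tau)}\le C+C\sqrt N\Lambda .
\]
Altogether, under Bernoulli sampling the root mean square error of (\ref{est}) is at most
\be
\sqrt{\frac{1-\xi}N}\,\Bigl(\frac12\ln D+C\Bigr)+C\Lambda, \label{bern}
\ee
and the term $C\Lambda$ is absent for $\xi\ge1/2$.

\step{5. Fixed sample size} We return to sampling without replacement. Let $N\ge N_0$, $r=D-N$ and $\nu=\min\{N,r\}$. The naive estimate satisfies
\be
\hat H_0-H=\Bigl[F-\frac1N\sum_in_i\ln m_i\Bigr]+\Bigl[\frac1N\sum_in_i\ln\frac{m_i}{n_i}-\ln\frac DN\Bigr]. \label{naive}
\ee
Both terms in the second bracket lie in $[0,r/N]$. The first bracket is the error of a sample mean of numbers in $[0,\ln D]$. Its modulus is at most $(r/N)\ln D$, and its mean square is at most $r\ln^2D/(4N(D-1))$. In particular, we always have $|\hat H_0-H|\le(\nu/N)(\ln D+1)$.

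Let $N_1=N-\nu^{2/3}$, and draw a binomial number $N'$ with parameters $D$ and $\xi_1=N_1/D$. If $N'\le N$, apply (\ref{est}), with $\xi_1$ and $N_1$, to the first $N'$ positions read. Otherwise use $\hat H_0$. By Jensen's inequality the randomization can be averaged out.

A uniform set of $N'$ positions is a Bernoulli sample, so the first case is covered by (\ref{bern}). Here $(1-\xi_1)/N_1\le(1+C\nu^{-1/3})(1-\xi)/N$. If $\xi_1<1/2$, then passing from $N$ to $N_1$ multiplies $\tau=O(\ln N)$ by $1-O(N^{-1/3})$ and does not decrease $\delta$. So $\Lambda$ grows by at most a constant factor.

The variance of $N'$ is at most $2\nu$. By Bernstein's inequality, the second case has probability at most $e^{-\nu^{1/3}/5}$. Since $(\nu/N)^2\le2\nu(1-\xi)/N$, we obtain
\be
\R\le(1+C\nu^{-1/3})\sqrt{\frac{1-\xi}N}\,\Bigl(\frac12\ln D+C\Bigr)+C\Lambda . \label{fixed}
\ee
If $D\le N\ln^2N$, then $\ln D\sim\ln N$. Otherwise $\tau\le2\sqrt\xi$ and $\Lambda\ge c\ln(1/\xi)\ge c\ln D/\sqrt N$. Thus (\ref{fixed}) gives the upper bound in (i), and also that in (ii) when $r>\ln N$. When $r\le\ln N$, the error of $\hat H_0$ is at most $(1+o(1))\Pi$ by (\ref{naive}). Finally, for $N<N_0$ we have $\R\le\ln D\asymp\Pi+\Lambda$.

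\step{6. The lower bound $\Pi$} Restrict the alphabet to $D$ letters, and apply uniform random permutations to the positions and to the names of the letters. This preserves $H$ and does not increase the worst-case error. Any rule for choosing $N$ positions, adaptive or not, now yields a uniform sample. Given the {\it profile}, that is, the multiset of the nonzero $n_i$, the law of the sequence read does not depend on the text. By Jensen's inequality we may therefore assume that the estimator is a function of the profile.

We use a beta-binomial prior, as in \cite{hl}. Let $\theta$ have the beta distribution with both parameters $\sqrt N$. Each position independently holds a special letter with probability $\theta$, and all other letters are distinct. If the special letter occurs $m$ times and is read $n$ times, then $F=m\ln m/D$, and the profile is a function of $n$. The posterior variance of $m$ is
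\[
\Var(m\,|\,n)=\E[\theta(1-\theta)\,|\,n]\;\frac{(D-N)(D+2\sqrt N)}{N+2\sqrt N}.
\]
For $m\ge n$ the increments of $m\ln m$ are at least $\ln(n+1)$. Therefore
\be
\R^2\ge\E[\Var(F\,|\,n)]\ge\frac{1-\xi}{N+2\sqrt N}\;\E[\theta(1-\theta)\ln^2(n+1)]. \label{par}
\ee
The last expectation depends only on $N$. It is positive and asymptotic to $\frac14\ln^2N$. Hence $\R\ge c\,\Pi$ and $\R\ge(1-o(1))\Pi$.

Since $|F-(m/D)\ln D|\le1$, the same prior gives $\R\ge c\ln D-1$ for $N<N_0$. Together with $\R\ge c\,\Pi\ge c$, this proves (i) for such $N$. In view of (\ref{easy}), it remains to prove $\R\ge c\Lambda$ for $N\ge N_0$ in the two cases
\[
\text{(A)}\quad\delta\tau\ge6,\qquad\qquad\text{(B)}\quad\xi<\tfrac14\ \text{ and }\ \delta\tau<6 .
\]
In both of them $\xi<1/2$.

\step{7. Two random texts} For a summable sequence $(\alpha_j)_{j\ge0}$ write $\tilde\alpha_k=\sum_j\alpha_jP_j(k)$. Let $J=16\,\xi^{-1}\ln N$. In Steps 8 and 9 we construct sequences $\alpha_j$ and $\mu_j\ge|\alpha_j|$ such that, with a universal $C_0$,
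\be
\sum_j\mu_j\Bigl(1+\frac jJ\Bigr)^{5/4}\le C_0,\quad\
\sum_k\frac{\tilde\alpha_k^2}{(k+1)\tilde\mu_k}\le\frac{C_0}N,\quad\
\Bigl|\sum_j\alpha_j\phi(j)\Bigr|\ge\frac\Lambda{C_0}. \label{need}
\ee
We first show, by the method of two priors, that this suffices.

Let $\eta=1/(100C_0)$. For each sign, let $X_1,X_2,\dots$ be independent Poisson variables with means $\E X_m=\eta D(\mu_{m-1}\pm\alpha_{m-1})/m$. Then $D'=\sum_m mX_m$ has mean at most $D/50$. If $D'\le D$, the text consists of $X_m$ {\it marked} letters of multiplicity $m$, for each $m$, and of $D-D'$ further letters which occur once. Otherwise it is arbitrary.

Let $Y_n$ be the number of marked letters read $n\ge1$ times. If $D'\le D$, the profile is a function of $(Y_n)$, because $N$ is fixed. We compare the actual sample with Bernoulli sampling of the $D'$ marked positions. In both schemes the set of marked positions read is uniform given its size. This size is hypergeometric in one scheme and binomial in the other. By \cite[Theorem 4]{df}, the laws of $D'$ draws with and without replacement from a two-coloured urn of size $D$ differ by at most $2D'/D$ on any event. Passing to Bernoulli sampling thus costs at most $2\E D'/D\le1/25$ in total variation, including the event $D'>D$.

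Under Bernoulli sampling the $Y_n$ are independent Poisson variables. By (\ref{bin}) their means are $\lambda_n^\pm=\eta N(\tilde\mu_{n-1}\pm\tilde\alpha_{n-1})/n$. The Hellinger bound shows that the squared total variation distance between the two laws is at most
\[
\sum_n\Bigl(\sqrt{\lambda_n^+}-\sqrt{\lambda_n^-}\Bigr)^2\le\sum_n\frac{(\lambda_n^+-\lambda_n^-)^2}{\lambda_n^++\lambda_n^-}\le2\eta C_0=\frac1{50}.
\]
So the two laws of the actual profile are at distance at most $50^{-1/2}+2/25<1/4$.

If $D'\le D$, then $F=D^{-1}\sum_mX_m\,m\,\phi(m-1)$. This sum has mean $F_\pm=\eta\sum_j(\mu_j\pm\alpha_j)\phi(j)$. By (\ref{need}) its variance is at most
\[
V=\frac{2\eta}D\sum_j\mu_j(j+1)\ln^2(j+1)\le C\,\frac{J\ln^2J}{D}\le C\,\frac{\ln N}{N}\ln^2J .
\]
Consider an estimator $\hat F$ with worst-case error $\epsilon$. By Chebyshev's inequality, under either sign the event $|\hat F-F_\pm|>3(\epsilon+\sqrt V)$ has probability at most $2/9+1/50<1/4$. If $|F_+-F_-|$ exceeded $6(\epsilon+\sqrt V)$, the two laws of the profile would be at distance at least $1/2$. Hence
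\be
\R+\sqrt V\ge c\Lambda . \label{lecam}
\ee
Note that $J\le32\ln^2N/\tau$. If $\tau\ge1$, this gives $\sqrt V\le C\,\Pi\le C\R$. If $\tau<1$, then $\Lambda\asymp\ln(1+1/\tau)$, and $\sqrt V/\Lambda\to0$ uniformly as $N\to\infty$. In either case $\R\ge c\Lambda$.

\step{8. Laguerre expansions} We use the following facts about the Laguerre polynomials $L_k$ \cite[Chs.~V, VII]{szego}. The functions $\ell_k(s)=e^{-s/2}L_k(s)$ satisfy $|\ell_k|\le1$ and form an orthonormal basis of $L^2(0,\infty)$. Moreover,
\begin{gather*}
\Lop\ell_k=(k+\tfrac12)\ell_k,\quad\text{where }\Lop f=-(sf')'+\tfrac14sf,\\
\sum_kL_k(s)(1-1/a)^k=a\,e^{-s(a-1)}\qquad(a\ge1).
\end{gather*}

Let $\kappa\ge0$ be smooth on $[0,\infty)$, zero near $0$ and constant near $\infty$. Put
\[
v(t)=\kappa(t)e^{-t/2},\qquad u(s)=\kappa(\xi s)e^{-s/2},\qquad\alpha_j=\langle v,\ell_j\rangle .
\]
The operator $\Lop$ is symmetric on smooth, rapidly decreasing functions. So the $\alpha_j$ decay faster than any power of $j$. The generating function gives
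\be
\sum_j\alpha_j(1-1/a)^j=a\int_0^\infty\kappa(t)e^{-at}dt . \label{gen}
\ee
Replacing $a$ by $a/\xi$ turns the left side into $\sum_k\tilde\alpha_k(1-1/a)^k$, and it turns the right side into $\sum_k\langle u,\ell_k\rangle(1-1/a)^k$. Letting $a\to\infty$ in (\ref{gen}) gives $\sum_j\alpha_j=0$. With (\ref{phi}) we conclude that
\be
\tilde\alpha_k=\langle u,\ell_k\rangle,\qquad-\sum_j\alpha_j\phi(j)=\int_1^\infty\!\!\int_0^\infty\kappa(t)e^{-at}\,dt\;w(a)\,da . \label{sig}
\ee

Two inequalities hold for smooth, rapidly decreasing $f$. First, for $1\le J_1\le J$, the Cauchy--Schwarz inequality and $\sum_j(1+j/J_1)^{-3/2}\le CJ_1$ give
\be
\sum_j|\langle f,\ell_j\rangle|\,(1+j/J)^{5/4}\le C\sqrt{J_1}\;\bigl\|(1+\Lop/J_1)^2f\bigr\| . \label{l1}
\ee
Second, if $f$ vanishes on $[0,R]$, then
\be
\sum_k\frac{\langle f,\ell_k\rangle^2}{k+1/2}\le\frac4R\,\|f\|^2 . \label{inv}
\ee
To see this, let $\Sigma$ be a partial sum of the left side, and let $h$ be the corresponding partial sum of $\sum_k\langle f,\ell_k\rangle\ell_k/(k+\frac12)$. Then $\Sigma=\langle\Lop h,h\rangle\ge\frac R4\int_R^\infty h^2$, while $\Sigma^2=\langle f,h\rangle^2\le\|f\|^2\int_R^\infty h^2$.

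Now suppose that $u$ vanishes on $[0,R]$ and that, for some $U>0$ and $0<d\le1$,
\be
|u^{(n)}(s)|\le CUd^{\,n}e^{-d(s-R)/2}\quad(0\le n\le4),\qquad1/d\le R\le4\ln N . \label{hyp}
\ee
Let $\Delta=G(d,R)/d=1/d+\sqrt R+d^2R$, so that $1\le\Delta\le3R$. We define
\be
\mu_j=|\alpha_j|+\xi\varrho(\xi j),\qquad\varrho(x)=\frac1\Delta\Bigl(1+\frac{|x-R/4|}\Delta\Bigr)^{-4}.
\ee
Since $R/4+\Delta\le\xi J$, the second summand satisfies the first condition of (\ref{need}).

For fixed $k$, the numbers $\xi P_j(k)$ form the law of a random index $j$, namely the number of Bernoulli trials which precede the $(k+1)$th success. Thus $\xi(j+1)$ has mean $k+1$ and variance at most $k+1$. With probability at least $3/4$,
\[
|\xi j-k|\le3\sqrt{k+1}\le6\Delta+3|k-R/4| ,
\]
and then $\varrho(\xi j)\ge c\varrho(k)$. Consequently $\tilde\mu_k\ge c\varrho(k)$.

In the variable $x=d(s-R)$ we have
\[
\Lop-\frac R4=-(d^2R+d\,x)\,\partial_x^2-d\,\partial_x+\frac{x}{4d}.
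\]
The numbers $d^2R$, $d$ and $1/d$ are at most $\Delta$. So $u_1=\Delta^{-2}(\Lop-R/4)^2u$ satisfies $|u_1|\le CU(1+x)^2e^{-x/2}$, and $\|u\|^2+\|u_1\|^2\le CU^2/d$. The Laguerre coefficients of $u_1$ are $\Delta^{-2}(k+\frac12-\frac R4)^2\tilde\alpha_k$. Applying (\ref{inv}) to $u$ and $u_1$, we obtain
\be
\sum_k\frac{\tilde\alpha_k^2}{(k+1)\tilde\mu_k}\le C\Delta\sum_k\frac{\langle u,\ell_k\rangle^2+\langle u_1,\ell_k\rangle^2}{k+1}\le C\,\frac{U^2}{d^2}\,\frac{G(d,R)}{R}. \label{chi}
\ee

\step{9. The choice of $\kappa$} In case (A), fix a smooth function $\chi\ge0$ with support in $[0,1]$ and integral $1$. Let
\[
\kappa(t)=A_0\,e^t\,\chi(\delta(t-T)),\qquad T=\tau+4-\frac3\delta,\qquad A_0=\frac{\delta\,e^{-\tau/2}}{\sqrt{G(\delta,\tau)}} .
\]
The support of $\kappa$ lies in $[T,T+1/\delta]\subset[\tau/2,2\tau]$. There the coefficients of $\Lop/\tau$ and their derivatives are bounded, and $|v^{(n)}(t)|\le CA_0e^{t/2}$ for $n\le4$. We apply (\ref{l1}) to $v$ with $J_1=\tau$. Since $G(\delta,\tau)\ge\delta^3\tau$, its right side is at most
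\[
C\sqrt\tau\,A_0\,e^{(T+1/\delta)/2}\le C\delta^{-1/2}e^{-1/\delta}\le C .
\]
This proves the first condition of (\ref{need}).

Next, $u(s)=A_0e^{-\delta s/2}\chi(\delta(\xi s-T))$ satisfies (\ref{hyp}) with $d=\delta$, $R=T/\xi\ge\tau$ and $U=A_0e^{-\delta R/2}$. The function $G(\delta,x)/x$ decreases in $x$, and
\[
\tau+\delta R=\ln\frac N{\ln N}+\frac1\xi-8 .
\]
Hence the right side of (\ref{chi}) is at most
\[
\frac C\tau\,e^{-\tau-\delta R}\le\frac CN\,\frac{e^{-1/\xi}}{\xi}\le\frac CN ,
\]
which is the second condition. By (\ref{sig}) and (\ref{Om}),
\[
\Bigl|\sum_j\alpha_j\phi(j)\Bigr|\ge\int_0^\infty\kappa(t)e^{-t}\,\Omega(t)\,dt\ge\frac{A_0}\delta\,\Omega(2\tau)\ge c\Lambda ,
\]
which is the third.

In case (B) we have $\tau<12$. Let $T=\xi\ln N\le2\tau$ and $\kappa(t)=\chi_1(t/T)$, where $\chi_1$ is a fixed smooth nondecreasing function, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $v=\ell_0-v_1$, where $v_1$ is supported in $[0,2T]$ and $|v_1^{(n)}|\le CT^{-n}$ for $n\le4$. With $J_1=24/T$, rescaling $t$ by $T$ gives $\|(1+\Lop/J_1)^2v_1\|\le C\sqrt T$. So (\ref{l1}) yields the first condition. The bound (\ref{hyp}) holds with $d=1$, $R=\ln N$ and $U=N^{-1/2}$, and (\ref{chi}) yields the second. By (\ref{sig}), $|\sum_j\alpha_j\phi(j)|\ge e^{-2T}\Omega(2T)\ge c\Lambda$. This completes the proof of (i) and (ii).

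\step{10. The number of distinct letters} Take $w(a)=1/a$. Then $\phi(j)=1-1/(j+1)$, $M/D=1-F$ and $\Omega(t)\asymp1/(1+t)$, so (\ref{Om}) holds with $\Lambda'$. Steps 3, 4, 8 and 9 used only (\ref{Om}) and $0\le w\le1$.

In Step 2 we now have $0\le f_0\le2$, and we take $\vartheta=0$. This replaces $\frac12\ln D$ by a constant. In Step 5 the naive estimate is the number of distinct letters read, divided by $D$. Its error is at most $r/D\le\nu/N$. Thus (\ref{fixed}) becomes the upper bound of (iii).

In Step 6 we have $M=D-m+1$ whenever $n\ge1$. So (\ref{par}) holds with the indicator of $n\ge1$ in place of $\ln^2(n+1)$, which gives the lower bound $c\,\Pi'$. For $N<N_0$ nothing more is needed, since $\Pi'\asymp1$ and $\Lambda'\le1$.

In Step 7 we fill the $D-D'$ unmarked positions with a single letter. The profile is still a function of $(Y_n)$, and $M/D$ is within $1/D$ of $D^{-1}\sum_mX_m$. This sum has variance at most $1/D$. Because $\sum_j\alpha_j=0$, its two means differ by $2\eta|\sum_j\alpha_j\phi(j)|$. Hence (\ref{lecam}) holds with $\Lambda'$ in place of $\Lambda$, and with $2/\sqrt D\le C\,\Pi'$ in place of $\sqrt V$. This proves (iii). $\hfill\Box$
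\medskip

\noindent{\bf Proof of the corollary:} The error $\R$ does not increase with $N$. Fix a small $\eta>0$, and let $N$ be $1+\eta$ or $1-\eta$ times the value in (\ref{size}), rounded up or down, respectively. If $N\ge D$ there is nothing to prove. Otherwise $\ln N\sim\ln D$, so that $\Pi\sim\epsilon_D/\sqrt\omega$ and $\tau\sim\omega\ln D$.

For the smaller $N$ we have $\omega\le(1-\eta)\omega^*$. If $\epsilon\ge\epsilon_D$, then $\Lambda\ge\epsilon^{1-\eta+o(1)}$. If $\epsilon<\epsilon_D$, then $\Pi\ge(1-o(1))\epsilon/\sqrt{1-\eta}$. In both cases eventually $\R>\epsilon$.

For the larger $N$ we have $\omega\ge(1+\eta)\omega^*$. Since $\epsilon^2\ln(1/\epsilon)$ increases for small $\epsilon$, the inequality $\epsilon\sqrt{\omega^*}\ge(1-o(1))\epsilon_D$ holds in both ranges. Hence $\Pi\le(1+o(1))\epsilon/\sqrt{1+\eta}$. If $\epsilon\ge\epsilon_D$, then $\Lambda\le\epsilon^{1+\eta-o(1)}$. If $\epsilon<\epsilon_D$, then $\xi\ge1/2$ and $\Lambda=o(\Pi)$. By (ii), eventually $\R\le\epsilon$. $\hfill\Box$
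\medskip

Four ranges of the sampling fraction deserve a closer look.

\step{$\xi\ge\frac12$} The correction $f_1$ is absent. Under Bernoulli sampling, (\ref{est}) is exactly unbiased for the entropy of every text. Up to centring and normalization, it is Sch\"urmann's estimator with the weight $w$ inserted in the integral. Asymptotically, the least worst-case error $\Pi$ is already attained on texts with only one repeated letter. The unseen letters cost nothing to leading order.

\step{$\xi\uparrow\frac12$} For $\delta=O(\ln\ln N/\ln N)$, the ratio $\Lambda/\Pi$ has the order $N^\delta/((\ln N)^{3/2}\ln\ln N)$. The error therefore leaves the order $\Pi$ at
\be
1-2\xi=\frac{\frac32\ln\ln N+\ln\ln\ln N+O(1)}{\ln N}.
\ee
The logarithmic factor changes twice more, when $1-2\xi$ has the orders $(\ln N)^{-1/2}$ and $(\ln N)^{-1/4}$. These are the points where the dominant term of $G$ changes.

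\step{Fixed $\xi<\frac12$} Up to constants depending on $\xi$, the least error for large $N$ is
\be
\frac{(\ln N)^{(\omega-3)/2}}{N^{\omega/2}\,\ln\ln N}.
\ee
For example, one third of the text gives the order $N^{-1/4}(\ln N)^{-5/4}/\ln\ln N$. No estimator retains the exponent $1/2$. On the other hand, the exponential growth of the statistical error seen in \cite{sch} can be avoided, at the price of a polynomially small bias.

\step{$\xi\to0$} As $D\to\infty$, the error tends to zero exactly when $N\ln D/D\to\infty$. If $\epsilon\to0$ and $\epsilon=D^{-o(1)}$, then (\ref{size}) reads $N^*\sim2D\ln(1/\epsilon)/\ln D$. The dependence on $\epsilon$ is logarithmic, in contrast to the factor $1/\epsilon$ for an arbitrary distribution on $M$ letters.

The upper bound also applies to independent draws, because the first $N$ of $D$ such draws form a random subsample. For every distribution with finite entropy, our estimator with $N$ observations is thus as accurate as the naive one with $D$ observations, up to the additive term $C(\Pi+\Lambda)$. For $D\sim\epsilon N\ln N$, with $\epsilon\le1$ fixed and $N\to\infty$, this term is $O(e^{-1/(2\epsilon)})$. The corresponding distribution-free term in \cite{ho} is $O(\epsilon)$.
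\medskip

In conclusion, when the target is the entropy of a finite body of data, $\xi$ is fixed by the fraction which has been read. The instability at $\xi=1/2$ then reflects a limit on the information in the sample, and the theorem gives the unavoidable error on both sides of it. The constant factor in front of $\Lambda$ is not determined here.

\begin{thebibliography}{99}
\bibitem{miller} G. Miller, in {\it Information Theory in Psychology II-B}, ed. H. Quastler, pp 95--100 (Free Press, Glencoe, IL 1955).
\bibitem{paninski} L. Paninski, Neural Computation {\bf 15}, 1191 (2003).
\bibitem{grass03} P. Grassberger, arXiv:physics/0307138 (2003).
\bibitem{sch} T. Sch\"urmann, Bias analysis in entropy estimation, J. Phys. A {\bf 37}, L295 (2004).
\bibitem{grass21} P. Grassberger, On generalized Sch\"urmann entropy estimators, arXiv:2111.11175 (2021).
\bibitem{vv} G. Valiant and P. Valiant, Proc. 43rd ACM STOC, p. 685 (2011).
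\bibitem{wy16} Y. Wu and P. Yang, IEEE Trans. Inf. Theory {\bf 62}, 3702 (2016).
\bibitem{jvhw} J. Jiao, K. Venkat, Y. Han and T. Weissman, IEEE Trans. Inf. Theory {\bf 61}, 2835 (2015).
\bibitem{ho} Y. Hao and A. Orlitsky, Data amplification: instance-optimal property estimation, arXiv:1903.01432 (2019).
\bibitem{wd} C. Wang and B. Ding, Fast approximation of empirical entropy via subsampling, Proc. 25th ACM SIGKDD (2019).
\bibitem{goodman} L. A. Goodman, Ann. Math. Statist. {\bf 20}, 572 (1949).
\bibitem{gt} I. J. Good and G. H. Toulmin, Biometrika {\bf 43}, 45 (1956).
\bibitem{osw} A. Orlitsky, A. T. Suresh and Y. Wu, arXiv:1511.07428 (2015).
\bibitem{wy18} Y. Wu and P. Yang, Sample complexity of the distinct elements problem, arXiv:1612.03375 (2016).
\bibitem{pw} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616 (2019).
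\bibitem{psw} Y. Polyanskiy, A. T. Suresh and Y. Wu, Sample complexity of population recovery, Proc. COLT (2017).
\bibitem{jpw} S. Jana, Y. Polyanskiy and Y. Wu, Extrapolating the profile of a finite population, arXiv:2005.10561 (2020).
\bibitem{aiz} L. Aizenberg, {\it Carleman's Formulas in Complex Analysis} (Kluwer, Dordrecht 1993).
\bibitem{stein} E. M. Stein, {\it Harmonic Analysis} (Princeton University Press, Princeton 1993).
\bibitem{hl} J. L. Hodges and E. L. Lehmann, Ann. Math. Statist. {\bf 21}, 182 (1950).
\bibitem{df} P. Diaconis and D. Freedman, Finite exchangeable sequences, Ann. Probab. {\bf 8}, 745 (1980).
\bibitem{szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed. (American Mathematical Society, Providence 1975).
\end{thebibliography}
\end{document}
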